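# Matching Guesswork Subject to a Total Entropy Budget: Varentropy and Skewentropy Classify Memoryless Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two users draw infinite sequences from two finite-alphabet i.i.d. sources, and each takes as a password the prefix that meets a given total entropy budget. We ask when the sequences can be drawn jointly so that the two passwords take comparably many guesses at every budget. The logarithm of the ratio of the two guessworks can be kept tight if and only if the sources have the same varentropy per unit entropy. It can be kept bounded in mean if and only if they also have the same skewentropy per unit entropy. In that case the ratio and its inverse can be given a bounded moment of some positive order. For sources of equal entropy we refine Ornstein's isomorphism theorem: an invertible stationary code achieves such a match exactly when, in addition, the information values of the two sources span the same closed coset of the real line. Both results rest on a theorem about random walks with bounded steps: two such walks can be coupled at bounded mean distance for all time if and only if their steps share the first three moments.

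## I. Introduction

An attacker who knows the law $\theta$ of an i.i.d. string $X^n$, and who tests candidates one at a time, does best by testing them from most to least likely. The number of tests $G_\theta(X^n)$ is the guesswork. Massey [1] showed that Shannon entropy gives no upper bound on its mean. Arıkan [2] proved that, for $\rho>0$,
$$\lim_{n\to\infty}\frac1n\log\mathbb E[G_\theta(X^n)^\rho]=\rho H_{1/(1+\rho)}(\theta),\tag{1}$$
where $H_\beta$ is the Rényi entropy. Christiansen and Duffy [3] obtained the corresponding large deviation principle.

Rezaee *et al.* [4] proposed comparing sources at equal total entropy instead of equal length. Their comparison involves the entropy, the varentropy, and the third central moment of the information, which they named *skewentropy*. Skewentropy enters their work through a derivative of (1). This leaves open what it measures, and whether the higher moments matter as much.

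Whether sources of equal entropy are interchangeable is also a classical question. Ornstein [5] showed that an invertible stationary code always carries one to the other. Suppose that the code and its inverse are finitary with finite expected coding length. Parry [6] showed that it then preserves the information of long strings up to a tight error, and Schmidt [7] showed that the sources must then coincide. Harvey and Peres [8] proved that a finite half moment of the coding length already preserves varentropy; see also Gabor [9]. For conversions of a single long block, varentropy per unit entropy governs the second-order behavior [10], and varentropy appears together with an arithmetic invariant in [11].

For random walks with equal means and variances and with exponential moments, Komlós, Major and Tusnády [12] gave a coupling with error $O(\log n)$ up to time $n$. A coupling designed for one time $n$ can have bounded mean error at that time [13].

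In this paper, we determine when two memoryless sources can be matched, string by string and at all budgets at once, so that guesswork is preserved up to a factor of bounded typical size. For a match in mean, the obstructions are exactly varentropy and skewentropy per unit entropy. We then determine when the match can be made by an invertible code. To our knowledge, neither classification, nor the underlying statement about random walks, was known.

## II. Problem Setup

A source $\theta$ is a strictly positive probability vector on a finite alphabet with at least two letters. For $X_1\sim\theta$, the mean, variance and third central moment of $\log(1/\theta(X_1))$ are the entropy $H(\theta)$, the varentropy $V(\theta)$ and the skewentropy $S(\theta)$. Ties in the guessing order are broken arbitrarily.

Let $X$ and $Y$ be infinite i.i.d. sequences from sources $\theta_1$ and $\theta_2$. A *coupling* is any joint law of $X$ and $Y$.

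**Definition 1 (guesswork ratio).** For a total entropy budget $t\ge0$, let $n_j=\lfloor t/H(\theta_j)\rfloor$ and
$$R_t:=\frac{G_{\theta_1}(X^{n_1})}{G_{\theta_2}(Y^{n_2})}.$$

**Definition 2 (matching).** A family $(D_t)$ of random variables is *bounded in mean* if $\sup_t\mathbb E|D_t|<\infty$, and *exponentially bounded* if $\sup_t\mathbb Ee^{\rho|D_t|}<\infty$ for some $\rho>0$. A coupling matches guesswork *tightly*, *in mean*, or *in moments* if $(\log R_t)$ is, respectively, tight, bounded in mean, or exponentially bounded.

Thus matching in moments means that $\sup_t\mathbb E[R_t^\rho+R_t^{-\rho}]<\infty$ for some $\rho>0$.

**Definition 3 (span).** The span of a law on $\mathbb R$ is the smallest coset of a closed subgroup that supports it. It is a point, a progression $y+d\mathbb Z$, or $\mathbb R$. We write $L(\theta)$ for the span of $\log(1/\theta(X_1))$.

**Definition 4 (invertible code).** An invertible code from $\theta_1$ to $\theta_2$ is a measurable map on two-sided sequences that commutes with the shift, carries the law of $X$ to that of $Y$, and is invertible off null sets. It couples $X$ with its image.

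## III. Matching Guesswork at Every Budget

**Theorem 1.** Let $\theta_1,\theta_2$ be any two sources.

(a) Guesswork can be matched tightly if and only if
$$\frac{V(\theta_1)}{H(\theta_1)}=\frac{V(\theta_2)}{H(\theta_2)}.\tag{2}$$

(b) Guesswork can be matched in mean if and only if (2) holds and
$$\frac{S(\theta_1)}{H(\theta_1)}=\frac{S(\theta_2)}{H(\theta_2)}.\tag{3}$$
In that case it can be matched in moments.

All proofs are in the appendix. The necessity statements cover arbitrary couplings, stationary or not.

Write $v=V/H$ and $s=S/H$. The skewentropy condition (SEC) of [4] is $V^2+2HV-HS>0$. This is $v^2+2v-s>0$, so it involves exactly the two invariants of Theorem 1. Recall that the tilted family of $\theta$ consists of the sources proportional to $\theta^\alpha$, $\alpha>0$.

**Corollary 2.** If guesswork can be matched in mean, then both sources satisfy the SEC or neither does. If every member of a tilted family satisfies the SEC, then no two distinct members can be matched, even tightly.

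Every nonuniform binary source satisfies the SEC [4, Theorem 5], so the second statement applies to binary families.

The order $\rho$ in Theorem 1 cannot be arbitrary.

**Theorem 3.** Suppose that $H(\theta_1)=H(\theta_2)$, and that some coupling has $\sup_t\mathbb E[R_t^\rho+R_t^{-\rho}]<\infty$ for every $\rho>0$. Then $\theta_1$ and $\theta_2$ agree up to relabeling.

## IV. Matching Guesswork by an Invertible Code

A coupling may consume extra randomness, which a user on an entropy budget does not have. An invertible code consumes none and discards none. It exists exactly when the entropies are equal [5].

**Theorem 4.** Let $H(\theta_1)=H(\theta_2)$.

(a) Some invertible code matches guesswork tightly if and only if $V(\theta_1)=V(\theta_2)$ and $L(\theta_1)=L(\theta_2)$.

(b) Some invertible code matches guesswork in mean if and only if, in addition, $S(\theta_1)=S(\theta_2)$. In that case some invertible code matches guesswork in moments.

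Almost every source on three or more letters has span $\mathbb R$. Among such sources, the triple $(H,V,S)$ is therefore a complete invariant for invertible codes that match guesswork in mean. By stationarity, the bounds hold for substrings starting at any position. The codes are measurable, and we do not claim that they are finitary or efficient.

## V. The Role of the Third Moment

The preceding results come from the following theorem.

**Theorem 5.** Let $(\xi_i)$ and $(\zeta_i)$ be bounded, centered i.i.d. sequences, and let $D_n=\sum_{i=1}^n(\xi_i-\zeta_i)$.

(a) Some coupling makes $(D_n)$ tight if and only if the second moments agree.

(b) Some coupling makes $(D_n)$ bounded in mean if and only if the second and third moments agree. In that case there is a stationary sequence $(\xi_i,\zeta_i,g_i)$ with
$$\xi_i-\zeta_i=g_{i+1}-g_i,\qquad \mathbb Ee^{c|g_0|}<\infty\quad\text{for some }c>0.$$

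For these walks, a union bound in (b) recovers the $O(\log n)$ rate of [12].

The idea is to replace one step at a time, as in Lindeberg's method, and to hide the discrepancy by moving small amounts among the steps not yet replaced. With $k-1$ matching moments, moves over distances of order $r$ are needed at rate about $r^{-(k-1)/2}$. About $r$ replacements can send such a move across a given point. The sum of $r^{1-(k-1)/2}$ over dyadic $r$ converges exactly when $k\ge4$.

## VI. Numerical Examples

Table I lists exact values in bits. The entry $j^{\times m}$ stands for $m$ letters of probability $2^{-j}$. The pair C, D is taken from [8].

| Source | Letters | $H$ | $V$ | $S$ | Span |
|---|---|---|---|---|---|
| A | $2^{\times1},4^{\times12}$ | 7/2 | 3/4 | −3/4 | $2\mathbb Z$ |
| B | $3^{\times6},5^{\times8}$ | 7/2 | 3/4 | 3/4 | $1+2\mathbb Z$ |
| C | $3^{\times1},5^{\times24},7^{\times16}$ | 5 | 1 | 0 | $1+2\mathbb Z$ |
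| D | $4^{\times8},6^{\times32}$ | 5 | 1 | 0 | $2\mathbb Z$ |
| E | $2^{\times1},3^{\times2},4^{\times1},6^{\times24},8^{\times16}$ | 17/4 | 59/16 | 63/32 | $\mathbb Z$ |
| F | $2^{\times1},3^{\times2},5^{\times8},7^{\times32}$ | 17/4 | 59/16 | 63/32 | $\mathbb Z$ |

*Table I. Three pairs of sources with equal entropy and varentropy.*

Sources A and B can be matched tightly but not in mean. Sources C and D can be matched in moments, but no invertible code matches them even tightly. Sources E and F are matched in moments by an invertible code. Yet
$$\sum_x\theta_{\rm E}(x)^\beta-\sum_y\theta_{\rm F}(y)^\beta=z^4(z-1)^4/16,\qquad z=2^{1-\beta},$$
so by (1) every positive moment of guesswork is exponentially larger for E than for F.

## VII. Conclusion

We classified finite-alphabet memoryless sources by whether their guesswork can be matched at all entropy budgets at once. Skewentropy is what separates a tight match from a match in mean, and no higher moment of the information is an obstruction to either. For sources of equal entropy, the span is the only further obstruction to matching by an invertible code. The best order $\rho$, and the extension to sources with memory, remain open.

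## Appendix: Proofs

Throughout, $c$ and $C$ are positive constants that may change from line to line. When sources are given, put
$$\xi_i=\log\frac1{\theta_1(X_i)}-H(\theta_1),\qquad \zeta_i=\log\frac1{\theta_2(Y_i)}-H(\theta_2).$$
A coupling of $\xi$ and $\zeta$ extends to one of $X$ and $Y$ by sampling the letters independently given these values. To *glue* two couplings over a common variable is to make them conditionally independent given that variable.

**Proof of Theorem 5.** Necessity is Lemma 2. Sufficiency is Lemma 3 with a constant sequence $(q_i)$. The case of zero variance is trivial. ∎

**Proof of Theorem 1.** Let $D_t=\sum_{i\le n_1}\xi_i-\sum_{i\le n_2}\zeta_i$. If $(\log R_t)$ is tight, Lemma 1 gives $D_t/\sqrt t\to0$ in probability, and Lemma 2 gives (2).

Under (2), both varentropies vanish or neither does. Lemma 1 then shows that $\log R_t-D_t$ is exponentially bounded, so we may replace $\log R_t$ by $D_t$. Lemma 2 now gives the necessity of (3).

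For sufficiency, let $v$ and $s$ be the ratios for $\theta_1$. If $v=0$, then $D_t=0$. Otherwise, cut the real line at all multiples of $H(\theta_1)$ and of $H(\theta_2)$. To each cell, of length $u$ say, attach an independent centered variable supported on the two roots of $x^2-(s/v)x-uv$. These variables are uniformly bounded, with second moment $uv$ and third moment $us$.

The sum over the cells between consecutive multiples of $H(\theta_j)$ has boundedly many terms. It has variance $V(\theta_j)$ and, under (3), third moment $S(\theta_j)$. Apply Lemma 3 to couple $\xi$ with these sums for $j=1$, and $\zeta$ with them for $j=2$. Use $k=3$ for (a) and $k=4$ for (b). Extend both couplings to the cell variables, and glue over those variables. Then $D_t$ is a bounded term plus four variables of the form $\pm g_i$. ∎

The first lemma is a version of the familiar $\frac12\log n$ correction in source coding; see [14].

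**Lemma 1.** Let $I_n=-\sum_{i\le n}\log\theta(X_i)$. If $V(\theta)>0$, then $\Delta_n:=\log G_\theta(X^n)-I_n+\frac12\log n$ is exponentially bounded. If $V(\theta)=0$, the same holds without the term $\frac12\log n$.

*Proof.* If $V=0$, the guesswork is uniform on $\{1,\dots,e^{I_n}\}$ and the claim is immediate.

Let $V>0$. By the Berry–Esseen theorem, $I_n$ lies in any unit interval with probability at most $C/\sqrt n$. Hence at most $\sum_{j\ge0}Ce^{a-j}/\sqrt n$ strings have information at most $a$. This gives $\Delta_n\le C$.

For $u\ge0$, the strings with $I_n\in[a,a+1)$ and $\Delta_n\le-u$ have rank at most $e^{a+1-u}/\sqrt n$. Their total probability is at most $e^{1-u}/\sqrt n$. Sum over the integers $a$ within $e^{u/3}\sqrt n+1$ of $nH$, and use Chebyshev's inequality for the rest. This gives $\mathbb P(\Delta_n\le-u)\le Ce^{-2u/3}$. ∎

**Lemma 2.** Let $\xi,\zeta$ be bounded, centered i.i.d. sequences, coupled in any way. Let $a,b>0$ and $D_t=\sum_{i\le at}\xi_i-\sum_{i\le bt}\zeta_i$. If $D_t/\sqrt t\to0$ in probability, then $a\mathbb E\xi_1^2=b\mathbb E\zeta_1^2$. If $(D_t)$ is bounded in mean, then also $a\mathbb E\xi_1^3=b\mathbb E\zeta_1^3$.

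*Proof.* The first claim follows from the central limit theorem. Call the common value $v$.

Let $u_j$ be the sum of the $\xi_i$ with $a(j-1)<i\le aj$, and let $m_j$ be the number of terms. Define $u'_j,m'_j$ likewise from $\zeta$. Shift the sequence $(u_j,u'_j,m_j,m'_j,D_j)$ by an independent uniform element of $\{1,\dots,N\}$, and take a subsequential weak limit as $N\to\infty$. The limit is a stationary two-sided sequence $(u_j,u'_j,m_j,m'_j,g_j)$ with
$$u_j-u'_j=g_j-g_{j-1},\qquad \mathbb E|g_0|<\infty.$$
Given all the counts, the $u_j$ are still independent sums of $m_j$ copies of $\xi_1$, and $|m_1+\dots+m_n-an|\le1$. The analogous statements hold for $u'$.

Put $\Sigma_n=n^{-1/2}\sum_{j=1}^nu_j$, and define $\Sigma'_n$ likewise. Expanding characteristic functions gives
$$\sqrt n\,\mathbb E\big[e^{\mathrm i\Sigma_n}-e^{\mathrm i\Sigma'_n}\big]\to-\frac{\mathrm i}6e^{-v/2}\big(a\mathbb E\xi_1^3-b\mathbb E\zeta_1^3\big).\tag{4}$$
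The variables $g_n-g_0$ are uniformly integrable, so the left side of (4) equals $\mathrm i\,\mathbb E[(g_n-g_0)e^{\mathrm i\Sigma_n}]+o(1)$.

Condition $g_0$ on $u$ and the counts, and approximate the result in $L^1$ by a bounded function of finitely many coordinates. This shows that $\mathbb E[g_0e^{\mathrm i\Sigma_n}]\to e^{-v/2}\mathbb Eg_0$. After a shift by $n$, the same argument gives the same limit for $g_n$. Hence the limit in (4) is zero. ∎

**Lemma 3.** Let $k\in\{3,4\}$. Let $p$ be a centered law of variance $V>0$. Let $q_i$, $i\in\mathbb Z$, be laws with the same first $k-1$ moments as $p$, and suppose that all these laws are supported in one bounded interval. Then there are variables $\xi_i,\zeta_i,g_i$ such that the $\xi_i$ are i.i.d. with law $p$, the $\zeta_i$ are independent with laws $q_i$, and
$$\xi_i-\zeta_i=g_{i+1}-g_i.$$
The family $(g_i)$ is tight, and it is exponentially bounded if $k=4$. The bounds depend only on $p$ and the interval. If $(q_i)$ is constant, or is itself drawn i.i.d., the construction is stationary.

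*Proof.* In Steps 1–3, fix $q=q_i$.

*Step 1: a buffer variable.* Let $\sigma(dx)=x\,p(dx)/V$ and $\kappa(t)=\sigma((t,\infty))$. Then $\kappa$ is a compactly supported probability density, the zero-bias density of $p$ [15], and $-\kappa'=\sigma$ as distributions. Let
$$\psi(t)=\int\frac{(x-t)_+^{k-1}}{(k-1)!}\,(q-p)(dx).$$
Since the moments agree, $\psi$ is bounded and compactly supported. Also $(-1)^k\psi^{(k)}=q-p$.

Put $\ell(t)=e^{-|t|}/2$, and define
$$w=\ell*\kappa^{*k},\qquad f=\ell*\psi,\qquad h_s=w*\big((1-s)p+sq\big)\quad(0\le s\le1).$$
Then
$$\partial_sh_s=f*\sigma^{*k}.\tag{5}$$
A bounded translation changes $\ell$ by a bounded factor. Therefore $c\ell\le w,h_s\le C\ell$, and $|f*\sigma^{*(k-a)}*p^{*a}|\le C\ell$ for $0\le a\le k$.

*Step 2: a decomposition.* Consider states $(T;x_1,x_2,\dots)$, and identify signed measures with their densities relative to $dT\otimes p^{\mathbb N}$. Call a signed measure *balanced on* a finite set of coordinates if its image vanishes when those coordinates are replaced by their sum.

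Let $\mathcal I_j=\{2^{j-1},\dots,2^j-1\}$, and let $M_j$ be the average of $x_a/V$ over $a\in\mathcal I_j$. For $0\le a\le k$ put
$$\eta_a=(f*\sigma^{*(k-a)}*p^{*a})(T)\,M_1\cdots M_a.$$
By (5) and telescoping,
$$\partial_sh_s=\sum_{a=1}^k(\eta_{a-1}-\eta_a)+\sum_{l\ge1}(f*p^{*k})(T)\,(M_l-M_{l+k})\,M_{l+1}\cdots M_{l+k-1}.\tag{6}$$
The series converges in $L^1$, since the $M_j$ are independent and $\mathbb E|M_j|\le C2^{-j/2}$.

The term $\eta_{a-1}-\eta_a$ is balanced on $\{T\}\cup\mathcal I_a$, because both of its parts give the same convolution when these coordinates are summed. Call these $k$ terms *level* $0$. The $l$th term of the series is *level* $l$, and we treat it as follows.

- If $k=3$, keep it whole. By exchangeability, it is balanced on $\mathcal I_l\cup\mathcal I_{l+3}$.
- If $k=4$, write $M_l-M_{l+4}$ as the average of $(x_a-x_b)/V$ over $a\in\mathcal I_l$ and $b\in\mathcal I_{l+4}$. This splits the term into pieces, each balanced on a pair $\{a,b\}$.

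We obtain $\partial_sh_s=\sum_\alpha\nu_\alpha$, with each $\nu_\alpha$ balanced. A piece of level $l$ depends only on $T$ and on the $x_a$ with $a<2^{l+k}$. Call these coordinates its *range*. The sum of $|\nu_\alpha|/h_s$ over level $0$ is at most $C$. For $l\ge1$ and both values of $k$, the AM–GM inequality gives
$$\sum_{\alpha\text{ of level }l}\frac{|\nu_\alpha|}{h_s}\le C\sum_{j=l}^{l+k}|M_j|^3.\tag{7}$$

*Step 3: a jump process.* For $s\in[0,1]$, let a jump of type $\alpha$ occur at rate $\nu_\alpha^-/h_s$. It redraws the coordinates on which $\nu_\alpha$ is balanced. The new values are drawn from $\nu_\alpha^+$, conditioned on their sum and on the other coordinates in the range. Every jump thus conserves the sum of the coordinates it changes.

When the state has density $h_s$, type $\alpha$ removes $\nu^-_\alpha$ per unit time and, by balance, adds $\nu^+_\alpha$. So $h_s$ solves the forward equation.

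Start the process from $h_0$. Its law before any explosion is the minimal nonnegative solution of that equation, hence is at most $h_s$. The expected number of jumps is therefore at most $\sum_\alpha\|\nu_\alpha\|_1$, which is finite by (7). So there is no explosion, and the state has law exactly $h_s\otimes p^{\mathbb N}$ at every time $s$.

*Step 4: a chain.* Let $(W;x_0,x_1,\dots)$ have law $w\otimes p^{\mathbb N}$. Round $i$ consists of three operations.

1. Set $T=W+x_0$, which has density $h_0=w*p$.
2. Run the process of Step 3 for $q_i$. Afterwards $T$ has density $h_1=w*q_i$.
3. Draw $\zeta_i$ from $q_i(d\zeta)\,w(T-\zeta)/h_1(T)$, and set $W'=T-\zeta_i$.

The new state $(W';x_1,x_2,\dots)$ has law $w\otimes p^{\mathbb N}$ and is independent of $\zeta_i\sim q_i$. The rounds therefore define a two-sided Markov chain. Write its state before round $i$ as
$$Z_i=(W_i;x^{(i)}_i,x^{(i)}_{i+1},\dots),$$
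so that the coordinate $x_a$ in round $i$ sits at site $i+a$. By induction, the outputs of earlier rounds are independent of one another and of $Z_i$. So the $\zeta_i$ are independent.

Let $N_i$ count the jumps in rounds before $i$ whose range reaches site $i$. At level $l$, at most $2^{l+k}$ rounds contribute. At every moment the $x$-coordinates are i.i.d., so (7) gives
$$\mathbb EN_i\le C\sum_{l\ge0}2^l2^{-3l/2}<\infty.\tag{8}$$
In particular, each site is changed finitely often. Define
$$\xi_m=\lim_{i\to-\infty}x^{(i)}_m,\qquad g_i=W_i+\sum_{m\ge i}\big(x^{(i)}_m-\xi_m\big).$$
The $\xi_m$ are i.i.d. with law $p$, and the sum has finitely many nonzero terms. Conservation gives $g_{i+1}=g_i+\xi_i-\zeta_i$.

*Step 5: bounds.* By the estimate (8), with probability at least $1-C2^{-l/2}$ no jump counted by $N_i$ has level above $l$. On that event $|g_i|\le|W_i|+C2^lN_i$. This proves tightness.

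Now let $k=4$. Every jump changes boundedly many sites, so $|g_i|\le|W_i|+CN_i$. Let $A_i$ be the integrated rate of the jumps counted by $N_i$. Boundedness and Hoeffding's inequality give, for $r\ge1$,
$$\big\||M_j|^3\big\|_r\le C\min\{1,(r2^{-j})^{3/2}\}.$$
By (7) and Minkowski's inequality,
$$\|A_i\|_r\le C\sum_{l\ge0}2^l\min\{1,(r2^{-l})^{3/2}\}\le Cr.$$
So $(A_i)$ is exponentially bounded. The exponential supermartingale of a counting process gives $\mathbb E\exp(2cN_i-(e^{2c}-1)A_i)\le1$. By Cauchy–Schwarz,
$$\mathbb Ee^{cN_i}\le\big(\mathbb Ee^{(e^{2c}-1)A_i}\big)^{1/2},$$
which is bounded for small $c$. Since $w\le C\ell$, the family $(g_i)$ is exponentially bounded. ∎

**Proof of Corollary 2.** The first claim follows from Theorem 1(b). Along a tilted family, differentiation gives $\alpha\,dH/d\alpha=-V$ and $\alpha\,dV/d\alpha=2V-S$. Hence $\alpha\,dv/d\alpha=v^2+2v-s$. Under the SEC, $v$ is strictly increasing, and Theorem 1(a) applies. ∎

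**Proof of Theorem 3.** By Hölder's inequality, for all $\rho,\epsilon>0$,
$$\mathbb EG_{\theta_1}(X^n)^\rho\le C_{\rho,\epsilon}\big(\mathbb EG_{\theta_2}(Y^n)^{\rho(1+\epsilon)}\big)^{1/(1+\epsilon)}.$$
Apply (1), let $\epsilon\to0$, and exchange the sources. We get $\sum_x\theta_1(x)^\beta=\sum_y\theta_2(y)^\beta$ for $0<\beta<1$. Distinct exponential functions are linearly independent, so the probabilities agree with multiplicity. ∎

For Theorem 4 we need one more notion. Let $(U,U')$ be a stationary pair of sequences with values in Polish spaces with bounded metrics. Write $U\rightsquigarrow U'$ if, for every $\epsilon>0$, the pair extends to a stationary triple $(U,U',\Xi)$ such that:

- $\Xi$ is i.i.d. uniform on $[0,1]$ and independent of $U$;
- some measurable function of $(U,\Xi)$ is within expected distance $\epsilon$ of $U'_0$.

We use the following result of Thouvenot's relative isomorphism theory [16]; see also [17]. It combines the splitting theorem for relatively finitely determined processes with the closure of that class under factors and $\bar d$-limits.

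*Thouvenot's theorem. Let $U,U'$ have finite alphabets, let $U$ be ergodic, and let $U\rightsquigarrow U'$. Then the system $(U,U')$ is isomorphic to $U\times B$ for a Bernoulli shift $B$, by an isomorphism that is the identity on $U$.*

**Proof of Theorem 4.** *Necessity.* The conditions on $V$ and $S$ follow from Theorem 1. If $V=0$, both sources are uniform on the same number of letters and the whole theorem is trivial. Assume $V>0$.

If a code matches guesswork tightly, the partial sums of $\xi-\zeta$ are tight. A real cocycle with tight partial sums over an ergodic probability-preserving map is a coboundary [18]. Hence $\xi_j-\zeta_j=g_{j+1}-g_j$, where $(g_j)$ is a stationary function of $Y$.

Suppose that $\xi_0\in y+d\mathbb Z$. Put $\chi_j=e^{2\pi\mathrm ig_j/d}$ and $z=\mathbb Ee^{2\pi\mathrm i(\zeta_0-y)/d}$. Then
$$\overline{\chi_0}\,\chi_n\prod_{j=0}^{n-1}e^{2\pi\mathrm i(\zeta_j-y)/d}=1.$$
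Approximate $\chi_0$ within $1/4$ in $L^1$ by a unimodular function of $Y_{-r},\dots,Y_r$, and take expectations. This gives $1\le\frac12+|z|^{n-2r-1}$ for all large $n$, so $|z|=1$. The identity then makes $z$ an eigenvalue of a mixing shift, so $z=1$. Thus $\zeta_0\in y+d\mathbb Z$. By symmetry, the spans agree.

*Sufficiency.* Take the coupling of Lemma 4, with $k=3$ for (a) and $k=4$ for (b).

Fix two distinct letters $a,b$ of the first alphabet, and cut $X$ after each occurrence of $a^rb$. The resulting words are i.i.d. Their lengths have exponential tails, with mean $\mu_r\to\infty$ as $r\to\infty$. Let $\bar X$ be the sequence obtained by marking the cuts and sorting each word alphabetically. It records only the letter counts of the words, so its entropy rate is $O(\log\mu_r/\mu_r)$. Given $\bar X$, the words are independent, so $\bar X\rightsquigarrow X$.

Define $\bar Y$ likewise. Choose $r$ so that the pair $\bar Z=(\bar X,\bar Y)$ has entropy rate $h<H$, where $H$ is the common entropy. Lemma 5(a) gives $\bar X\rightsquigarrow\bar Y$ and $\bar Y\rightsquigarrow\bar X$. By Thouvenot's theorem,
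$$\bar Z\cong\bar X\times B_1,\quad X\cong\bar X\times B_2,\quad \bar Z\cong\bar Y\times B_3,\quad Y\cong\bar Y\times B_4.$$
Let $B$ be a Bernoulli shift of entropy $H-h$. By Ornstein's theorem, $B_1\times B\cong B_2$ and $B_3\times B\cong B_4$. Hence
$$X\cong\bar Z\times B\cong Y.$$

Under this invertible code, the two sorted sequences have the same joint law as under the original coupling. Sorting changes the information of a string by at most a constant times the lengths of the words at its two ends, and these lengths are exponentially bounded. So the partial sums of $\xi-\zeta$ remain tight, respectively exponentially bounded. Lemma 1 completes the proof. ∎

**Lemma 4.** Let $k\in\{3,4\}$. Suppose that $\xi_0$ and $\zeta_0$ have the same span, the same first $k-1$ moments, and positive variance. Then there is a stationary coupling with $X\rightsquigarrow Y$ and $Y\rightsquigarrow X$ under which the partial sums of $\xi-\zeta$ are tight, and exponentially bounded if $k=4$.

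*Proof.* Call two laws on $\mathbb R$ *linked* if their i.i.d. sequences have a stationary coupling with these properties. By gluing and Lemma 5(a), this relation is transitive.

We also use interleaving. Suppose that a stationary schedule distributes sites among finitely many tracks, and that the tracks carry stationary pairs independent of one another and of the schedule. The bounds on partial sums pass to the interleaved pair. So does $\rightsquigarrow$ when the schedule is included in the input, by applying the approximating functions track by track.

Let $p,q$ be the laws of $\xi_0,\zeta_0$. If their span is a progression, they are linked by Lemma 6(i). Sampling the letters given their values finishes this case.

Suppose that the span is $\mathbb R$. Then $p$ has atoms $y$, $y+d$, $y+d'$ with $d>0$ and $d'/d$ irrational. For every large $m$, there are an interval $J$ of length $4d$ and cosets $y_0+d\mathbb Z$, $y_1+d\mathbb Z$ with $y_1-y_0=d'$, such that $p^{*m}$ charges every point of both cosets in $J$.

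Let $b$ be the density of a sum of four independent uniform variables on $[0,d]$, translated onto $J$. For $\lambda\in\{0,1\}$, let $q^{(\lambda)}$ give mass $d\,b(x)$ to each $x\in y_\lambda+d\mathbb Z$. The Fourier transform of $b$ vanishes to order four at the nonzero multiples of $2\pi/d$. By Poisson summation, $q^{(\lambda)}$ is a probability law with the same first three moments as $b$. For small $\epsilon>0$ we can write
$$p^{*m}=(1-\epsilon)\pi+\epsilon\,\frac{q^{(0)}+q^{(1)}}2$$
with $\pi$ a probability law. Put $\tilde p=(1-\epsilon)\pi+\epsilon b$.

Flag sites independently with probability $\epsilon$. At unflagged sites use equal values drawn from $\pi$. Along the flagged sites use Lemma 6(iii), after subtracting the common mean. The flags can be sampled sitewise from either value sequence, so this links $p^{*m}$ with $\tilde p$.

In the same way, $q^{*m}$ is linked with a law $\tilde q$. Lemma 6(ii) links $\tilde p$ with $\tilde q$. Hence $p^{*m}$ and $q^{*m}$ are linked for all large $m$.

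Finally, cut $\mathbb Z$ into blocks of lengths $m$ and $m+1$ by an independent stationary renewal process. This schedule comes from a mixing finite Markov chain, so it is a stationary function of i.i.d. noise. Couple the block totals using one link for each length, and sample the words independently given their totals. Each of $X$ and $Y$ is then i.i.d. and independent of the schedule. Interleaving and Lemma 5(a) give the claim. ∎

Part (b)(ii) of the next lemma is a zero–two argument of the kind used in [19].

**Lemma 5.** (a) Suppose that $U\rightsquigarrow U'$, that $U'\rightsquigarrow U''$, and that $U$ and $U''$ are conditionally independent given $U'$. Then $U\rightsquigarrow U''$.

(b) Let $(U_i,Z_i,O_i)$ be stationary. Suppose that, given all of $U$ and the past, $(O_i,Z_{i+1})$ is drawn from a kernel depending only on $(U_i,Z_i)$. Let $Z_0,Z'_0$ be conditionally independent copies given $U$, and let $P,P'$ be the laws of $(O_0,O_1,\dots)$ started from them. Then $U\rightsquigarrow O$ if either of the following holds almost surely:

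(i) for every $\delta>0$, the laws $P,P'$ have a coupling in which the outputs eventually stay within distance $\delta$;

(ii) for some $n$, the laws of $(O_n,O_{n+1},\dots)$ under $P$ and $P'$ are not mutually singular.

*Proof.* (a) Glue the two triples over $U'$. The second noise $\Xi'$ is then independent of $(U,\Xi)$. We may take the second approximating function to be finitely valued. Approximate the indicators of its values in $L^1$ by uniformly continuous functions of finitely many coordinates of $(U',\Xi')$, and output the value whose function is largest. Replacing $U'$ by a sufficiently accurate approximation computed from $(U,\Xi)$ changes this output with small probability.

(b) Assume (ii). Let $\beta(U,Z_0,Z'_0)<1$ be the total variation distance between $P$ and $P'$ on the tail field of $O$. It is the limit of the distances between the laws in (ii). Fix $(U,Z_0,Z_0')$ and a tail event $A$ with $P(A)-P'(A)=\beta$.

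Run the two copies independently. The values $\beta_n$ of $\beta$ at time $n$ form a stationary sequence below $1$, so $\liminf\beta_n<1$ almost surely. The conditional probabilities of $A$ in the two copies at time $n$ differ by at most $\beta_n$. By Lévy's zero–one law, they converge to the two indicators of $A$. These indicators therefore agree almost surely, and $\beta=0$.

Under either hypothesis, then, the first $n$ outputs under $P$ and $P'$ can be coupled at expected total distance $o(n)$. Averaging over $Z'_0$, the same holds for $P$ and the law of these outputs given $U$ alone.

Now cut $\mathbb Z$ at independent Bernoulli points of small density. On each block, draw $O'$ independently from the law of $O$ on that block given $U$. This $O'$ is a stationary function of $U$ and i.i.d. noise. Couple $O'$ with $O$ block by block from left to right, average over shifts, and take a weak limit. The result is a stationary coupling whose expected distance per site tends to zero with the density of cuts. ∎

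Call a law *smooth* if it dominates a positive multiple of Lebesgue measure on some interval.

**Lemma 6.** In each of the following cases, the stationary coupling of Lemma 3 can be chosen with $\xi\rightsquigarrow\zeta$ and $\zeta\rightsquigarrow\xi$.

(i) $q_i=q$, and $p,q$ have the same span $y+d\mathbb Z$.

(ii) $q_i=q$, and $p,q$ are smooth.

(iii) $p$ is smooth and $q_i=q^{(\lambda_i)}$, where the $\lambda_i$ are independent fair bits, $q^{(\lambda)}$ has span $y_\lambda+d\mathbb Z$, and $(y_1-y_0)/d$ is irrational.

*Proof.* In case (i), replace Lebesgue measure by counting measure, on $d\mathbb Z$ for $W$ and on $y+d\mathbb Z$ for $T$, and renormalize. The identities in Lemma 3 hold pointwise between continuous functions, so the construction is unaffected.

Let the record $O_i$ of round $i$ list its initial $(W,x_0)$, its jumps with their times and their old and new values, and its output. Both $\xi$ and $\zeta$ are stationary functions of $O$. It suffices to prove $\xi\rightsquigarrow O$ and $\zeta\rightsquigarrow O$.

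*Forward direction.* In cases (i) and (ii), put $U=\xi$. In case (iii), put $\vartheta_i=g_i\bmod d$ and $U=(\xi,\lambda,\vartheta)$. Then
$$\vartheta_{i+1}=\vartheta_i+\xi_i-y_{\lambda_i}\pmod d.$$
The whole sequence $\xi$ is determined by the past of the chain. Conditioning on $U$ therefore leaves the rounds unchanged, apart from fixing the labels $\lambda_i$.

In case (iii), run two copies of $\vartheta$ with independent labels. Their difference moves by $y_1-y_0$ times a recurrent walk on $\mathbb Z$, so it comes within any $\delta$ of zero modulo $d$. Use equal labels from then on. Lemma 5(b)(i) gives $\xi\rightsquigarrow U$.

It remains to check Lemma 5(b)(ii). Take conditionally independent states $Z_0,Z_0'$ given $U$. Each differs from $\xi$ at finitely many sites. The jump rates are almost surely finite, uniformly in $T$, and $w>0$. So with positive probability no jump occurs in the next $n$ rounds, and on this event the outputs have a law equivalent to $q_0\otimes\dots\otimes q_{n-1}$. For large $n$, the resulting state is
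$$\Big(g_0+\sum_{i=0}^{n-1}(\xi_i-\zeta_i);\ \xi_n,\xi_{n+1},\dots\Big).$$
In cases (i) and (iii), $g_0-g_0'\in d\mathbb Z$. In all three cases, therefore, the law of $\sum_{i=0}^{n-1}\zeta_i$ and its translate by $g_0-g_0'$ are not mutually singular for large $n$. The same then holds for the laws of $Z_n$ and $Z'_n$, as required.

*Backward direction.* Put $U=\zeta$, which determines the labels. A reversed round sets $T=W'+\zeta_i$, runs the jump process backward, and draws a new first coordinate $x_0$ from $p(dx_0)\,w(T-x_0)/h_0(T)$.

The backward process has rates $\nu_\alpha^+/h_s$ and redraws from $\nu^-_\alpha$. Indeed, the backward and forward total rates differ by $\partial_s\log h_s$, which makes the two path laws equal. The backward rates also obey (7). Since $Z_i$ is independent of the earlier outputs, Lemma 5(b) applies in reversed time. We verify condition (ii) in two stages.

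First, fix $r\ge2^k$ and write the state at time $-n$ as $(W;u,\tau)$, where $u$ consists of the first $r$ sites. Call a jump *long* if its range meets the sites of $\tau$. Let $P^0_{W,u}$ be the law of $(O_i)_{i<-n}$, given $U$, when long jumps are suppressed. It does not depend on $\tau$. On the event of no long jump, the true law of these records is $e^{-A}P^0_{W,u}$, where $A$ is the integrated rate of long jumps.

In (7), split each $M_j$ into its summands outside and inside $\tau$. This gives $A\le A'+A''$, where $A'$ depends only on $(W,u)$ and the records, and $A''$ only on $\tau$. The estimate (8) shows that both have finite expectation under the stationary law. It also shows that, for large $r$, with positive probability no long jump occurs.

Hence there is a constant $K$ such that the set
$$\mathcal G_n=\{(W,u):|W|\le K,\ P^0_{W,u}(A'<\infty)>0\}$$
has positive $w\otimes p^r$ measure with positive probability. This set depends on $U$ in a stationary way. By ergodicity, it almost surely has positive measure for infinitely many $n$.

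Second, start from either $Z_0$ or $Z'_0$, and consider the event of no jump in $n$ reversed rounds. On this event the $n$ new coordinates have a law equivalent to $p^n$, and
$$W_{-n}=W_0+\sum_{i=-n}^{-1}\zeta_i-(\text{sum of the new coordinates}).$$
The sum of the $\zeta_i$ is $o(n)$ almost surely.

For large $n$, the law $p^{*(n-r)}$ charges every point of its coset in $[-cn,cn]$ in case (i). In the other cases it charges every subset of $[-cn,cn]$ of positive length. To see this, use a small fixed fraction of the summands to fill an interval of length proportional to $n$. The remaining summands, which take both signs, move that interval into place.

Consequently, from either start, $(W_{-n},u)$ charges every non-null subset of $\mathcal G_n$. The resulting $\tau$ has a law absolutely continuous with respect to $p^{\mathbb N}$, so $A''<\infty$ almost surely. For a suitable large $n$, the nonzero measure
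$$\int_{\mathcal G_n}\mathbf 1\{A'<\infty\}\,P^0_{W,u}\;d(w\otimes p^r)$$
is thus absolutely continuous with respect to both laws of $(O_i)_{i<-n}$. These laws are not mutually singular, and Lemma 5(b)(ii) completes the proof. ∎
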